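# Persistent Failure of Manifold Structure in Transversal Variational Inclusions with Three Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a variational inclusion with a maximal monotone term is amply parameterized, the graph of its solution mapping is a Lipschitz manifold. We relax ampleness to transversality, a full rank condition on generalized Jacobians in the parameters and unknowns together. With at most two parameters the graph remains a topological manifold. With three parameters and a large number of unknowns, we construct a maximal monotone mapping and an open set of smooth parameterizations, all transversal, none of which gives a topological manifold. The example comes from a Lipschitz mapping $\mathbb R^{m+3}\to\mathbb R^m$, for one large $m$, whose Clarke Jacobian has full rank everywhere. No level set of this mapping, or of any perturbation of it with small Lipschitz constant, is a manifold. The regular value theorem for Lipschitz mappings thus fails even generically. The case of four or more parameters is not decided.

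**Keywords.** Variational inclusions, ample parameterization, generalized Jacobians, regular value theorem, wild Cantor sets.

## 1. Introduction

Let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ be $\mathcal C^1$ and let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. Our subject is the graph of the solution mapping

$$S(w)=\{x\mid f(w,x)+F(x)\ni0\}.\tag{1.1}$$

Dontchev and Rockafellar [8] call the parameterization *ample* at a pair in this graph if $\nabla_wf$ has rank $n$ there. They prove that $\operatorname{gph}S$ is then locally a $d$-dimensional Lipschitz manifold [8; Corollary 5.3].

Ampleness requires $d\ge n$. For smooth $F$ much less is needed, namely full rank of the Jacobian in $w$ and $x$ together. That condition has a natural nonsmooth version. The resolvent $P=(I+F)^{-1}$ is single-valued and nonexpansive [13], so one can form the normal map, as in Robinson [15]:

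$$G(w,z)=f(w,Pz)+z-Pz.\tag{1.2}$$

The correspondence $(w,z)\mapsto(w,Pz)$ is a homeomorphism from $G^{-1}(0)$ onto $\operatorname{gph}S$, with inverse given by $z=x-f(w,x)$. Write $\partial$ for Clarke's generalized Jacobian.

**Definition 1.1** (transversal parameterization). *The inclusion in (1.1) is transversal at $(w,x)\in\operatorname{gph}S$ if*

$$\operatorname{rank}\big[\nabla_wf(w,x),\ \nabla_xf(w,x)A+I-A\big]=n\quad\text{for all }A\in\partial P(x-f(w,x)).\tag{1.3}$$

Ample parameterizations are transversal. In turn, (1.3) implies that all matrices in $\partial G$ at the corresponding point are surjective. We ask whether this is enough to make $\operatorname{gph}S$ a manifold, if not always then at least for generic $f$.

Clarke's inverse function theorem [5] gives a positive answer when the matrices are all invertible on one common $n$-dimensional subspace. Bartl and Fabian [3] showed that a compact convex set of surjective matrices need not have such a subspace. The gap between the two hypotheses arises for complementarity constraints in [11], and for Yomdin's implicit function theorem in [7]. The rank condition alone is known to give openness [14], continuous right inverses [2] and, on compact manifolds, approximation by smooth fibrations [12]. Lipschitz mappings with many non-manifold level sets appear in [1] and [17], but they violate the rank condition.

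We show that the answer is positive for $d\le2$ and negative for $d=3$. The failure cannot be removed by perturbation. It occurs for every $f$ whose Jacobian is uniformly close to a fixed matrix, and in particular for every fixed value of a canonical parameter on the right side of the inclusion.

The topological obstruction is classical. It is a ramified Antoine necklace, used as in Bing's dogbone space [4] and Eaton's generalization [9]; see [6]. Semmes [16] equipped spaces of this kind with self-similar metrics. Our contribution is to produce the obstruction in every level set of one mapping whose Jacobians, collected from all points and scales, have only surjective convex combinations.

Section 2 treats $d\le2$. Section 3 states the main theorem and reduces it to a result on Lipschitz equations. Section 4 builds the equation out of one-dimensional folds, and Section 5 verifies the rank condition. Section 6 describes the solution sets, and Section 7 shows that they are not manifolds.

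## 2. At most two parameters

**Theorem 2.1** (manifold structure). *If $d\le2$ and the inclusion is transversal at $(w_*,x_*)$, then $\operatorname{gph}S$ is a $d$-dimensional topological manifold around that pair.*

The proof uses a lemma, close to the selection theorem of [2], that will be needed again in Section 7.

**Lemma 2.2** (retraction). *Let $K$ be a compact convex set of surjective matrices, and let $G$ be Lipschitz on the whole space with $\nabla G\in K$ almost everywhere. Then there is a continuous retraction $R$ onto $G^{-1}(0)$ with $|R(z)-z|\le C|G(z)|$, where $C$ depends only on $K$.*

**Proof.** Let $v(p)$ be the element of least norm in $K^\top p$. It is continuous in $p$, and $|v(p)|\le C|p|$. Moreover $\langle p,Av(p)\rangle\ge|v(p)|^2\ge c|p|^2$ for all $A\in K$, with $c>0$. Since $G(z')-G(z)\in K(z'-z)$, the step $z\mapsto z-tv(G(z))$ with a small fixed $t>0$ reduces $|G|$ by a fixed factor. Its iterates converge locally uniformly to the required $R$. □

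**Proof of Theorem 2.1.** Move the reference zero of $G$ to the origin of $\mathbb R^{d+n}$, whose points we here call $z$. Take $A\in\partial G(0)$ and a compact convex neighborhood $K$ of $\partial G(0)$ consisting of surjective matrices. Replace $G$ by $A+\chi(G-A)$, where $\chi$ is a cutoff with small support, equal to 1 near 0, and with $|z||\nabla\chi|$ small. Then $\nabla G\in K$ almost everywhere, and $G=A$ outside a ball.

For $0<t\le1$ let $G_t$ be the symmetric mollification of $G$ at scale $t$. For $1\le t\le2$ put $G_t=(2-t)G_1+(t-1)A$. The Jacobians lie in $K$, and $\partial_tG_t$ is bounded. The flow of $\dot z=-(\nabla G_t)^+\partial_tG_t$, with $+$ denoting the pseudoinverse, gives diffeomorphisms $\varphi_t:\ker A\to G_t^{-1}(0)$. As $t\to0$ they converge to a proper map $\varphi:\ker A\to G^{-1}(0)$ with $|\varphi_t-\varphi|\le Ct$. Lemma 2.2 applied to $G_t$ shows that $\varphi$ is onto.

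Let $\Sigma=\varphi^{-1}(z)$. Contract $\varphi_t(\Sigma)$ linearly to $z$, retract this homotopy onto $G_t^{-1}(0)$, and pull it back by $\varphi_t$. This contracts $\Sigma$ within the preimage under $\varphi$ of a ball of radius $Ct$ about $z$. So $\Sigma$ is contractible in each of its neighborhoods.

For $d=1$ the fibers of $\varphi$ are therefore compact intervals, and the quotient is a line. For $d=2$ they are continua that do not separate the plane, and the quotient is a plane by Moore's theorem [6; §25]. The case $d=0$ is immediate. □

## 3. Three parameters

**Theorem 3.1** (persistent failure). *There exist $n$, a single-valued Lipschitz maximal monotone $F:\mathbb R^n\to\mathbb R^n$, an affine $f_0:\mathbb R^3\times\mathbb R^n\to\mathbb R^n$ and $\delta>0$ with the following property. For every $\mathcal C^1$ function $f$ with $\sup\|\nabla f-\nabla f_0\|\le\delta$, the inclusion is transversal at all points of $\operatorname{gph}S$, and $\operatorname{gph}S$ has a point at which it is not locally Euclidean.*

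This will follow from a statement about equations.

**Theorem 3.2** (regular equations without manifold solution sets). *Let $m=27\cdot36^3$. There exist a Lipschitz $H:\mathbb R^{3+m}\to\mathbb R^m$, a compact convex set $K$ of surjective matrices and $\delta>0$ such that:*

(a) *$\partial H(z)\subset K$ for every $z$;*

(b) *for every $y:\mathbb R^{3+m}\to\mathbb R^m$ with Lipschitz constant at most $\delta$, the set $\{z\mid H(z)=y(z)\}$ contains a Cantor set of points at which it is not locally Euclidean.*

*In particular, no level set of $H$ is a topological manifold.*

**Proof of Theorem 3.1.** Let $n=3+m$ and write $z=(b,\alpha)\in\mathbb R^3\times\mathbb R^m$. Put

$$Pz=\tfrac12z+\kappa(b,H(z)),\qquad f_0(w,x)=-x+2\kappa(w,0),$$

with $\kappa>0$ so small that $2P-I$ is a contraction. Then $P$ is a bi-Lipschitz homeomorphism, and $F=P^{-1}-I$ is Lipschitz and maximal monotone. For $f=f_0+\phi$,

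$$G(w,z)=2\kappa\big(w-b,\,-H(z)\big)+\phi(w,Pz).$$

If $\nabla\phi$ is uniformly small, (1.3) follows from (a). By the contraction principle, the first three equations of $G=0$ determine $w$ as a Lipschitz function of $z$. The remaining equations then read $H(z)=y(z)$, where $y$ has a small Lipschitz constant. Thus $\operatorname{gph}S$ is homeomorphic to one of the sets in (b). □

The rest of the paper proves Theorem 3.2. We keep the notation $z=(b,\alpha)$ and say that $z$ lies *over* $b$. The construction depends on a number $\lambda>0$, which is fixed sufficiently small. Constants $C$ and $c$ are independent of $\lambda$ and of the level in the construction. Constants $C_\lambda$ may depend on $\lambda$.

## 4. Construction of the equation

We place small copies of the complete graph on nine vertices near the vertices of a larger copy, and repeat. Edges of the small graphs at different vertices are joined by thin needles. Along each needle one component of $H$ is folded, which reverses the crossing of the two edges in the solution set. A fold affects only a narrow range of values of $H$, so each small graph comes in many translates, one for each range.

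**The tree.** A *label* is an element of $\{1,\dots,9\}$, and an *edge* is a set of two labels. A *type* consists of a *color* in $\mathbb Z/3$ and a label. For each type fix a configuration of points $p_1,\dots,p_9\in\mathbb R^3$.

A *row* consists of a type, two labels $\sigma^-<\sigma^+$, and two edges $\varepsilon^-,\varepsilon^+$. There are $m$ rows, and they index the coordinates of both $\alpha$ and $H$. A row has the color of its type.

For a given row, let $e^\circ=p_{\sigma^+}-p_{\sigma^-}$ in the configuration of its type. In the configuration with the next color and label $\sigma^\pm$, let $u^\pm$ be a unit vector along the edge $\varepsilon^\pm$, and fix a point $q^\pm$ inside that edge. We require general position, in the following sense.

1. No four points of a configuration are coplanar, and $e^\circ,u^-,u^+$ are independent.
2. In the configuration containing $q^\pm$, the plane $q^\pm+\operatorname{span}(e^\circ,u^\pm)$ contains only the two points of $\varepsilon^\pm$, and the plane $q^\pm+\operatorname{span}(e^\circ,u^\mp)$ contains none of the nine points. The line $q^\pm+\mathbb Re^\circ$ meets the line of no other edge.
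3. Consider two rows of the same type, the second marked by tildes. If they share both labels, then $e^\circ,\ q^--\tilde q^-,\ q^+-\tilde q^+$ are independent. If they share one label, with corresponding points $q,\tilde q$, then $e^\circ,\ \tilde e^\circ,\ q-\tilde q$ are independent.

To achieve this, choose the configurations generically and then the points $q^\pm$ one at a time, avoiding finitely many positions at each step.

Set

$$W=\lambda^{-1/(100m)},\qquad \rho=\lambda W^{-1/4},\qquad r=\lambda^{1/2}.$$

A *phase* is a vector $\tau\in[0,100)^m$ whose entries are multiples of $1/(100W)$. There are at most $C\lambda^{-1/100}$ phases. Fix a unit vector that is parallel to no plane through three points of a configuration. Assign to the phases distinct multiples $\zeta_\tau$ of this vector, spaced $\lambda^{1/4}$ apart, with $|\zeta_\tau|\le\lambda^{1/5}$.

For each phase $\tau$ there is a *node* of level 0 with label 1, phase $\tau$ and center $\zeta_\tau$. A node $\gamma$ of level $k$ has color $k\bmod3$, and hence a type. If its center is $b_\gamma$, its *vertices* are the points $b_\gamma+\lambda^kp_\sigma$. It has one child for each label $\sigma$ and phase $\tau$, centered at $b_\gamma+\lambda^kp_\sigma+\lambda^{k+1}\zeta_\tau$.

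The *rod* of an edge of $\gamma$ is the segment between its two vertices, dilated by the factor 15 about its midpoint. The *tube* of the edge is the open $\lambda^{k+1/3}$-neighborhood of the rod. Let $U_\gamma$ be the union of the 36 tubes.

The node $\gamma$ has one *needle* $\nu$ for each row $i$ of its type. Put

$$b^\pm=b_\gamma+\lambda^kp_{\sigma^\pm}+\lambda^{k+1}q^\pm,\qquad e_i=(b^+-b^-)/(2\lambda^k).$$

The vector $e_i$ depends only on the row. The needle has affine coordinates $(h,s,t)$ given by

$$b=\tfrac12(b^-+b^+)+\lambda^k(he_i+su^-+tu^+).$$

Its *box* and its *core* are

$$N_\nu=\{|h|\le14,\ |s|,|t|\le2r\},\qquad Q_\nu=\{|h|\le14,\ |s|,|t|\le3\rho\}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put $\chi^-=\chi(t/\rho)$ and $\chi^+=\chi(s/\rho)$.

The *lower ends* of $\nu$ are the tubes of the edge $\varepsilon^-$ in the children with label $\sigma^-$. The *upper ends* are defined in the same way from $\varepsilon^+,\sigma^+$. For a descendant $\gamma'$ of level at least $k+2$, let $c(\nu,\gamma')$ be $10$ if $U_{\gamma'}$ lies in a lower end, $-10$ if it lies in an upper end, and $0$ otherwise. In geometric statements we identify a node with its set $U$.

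**Lemma 4.1** (relative position). *Let $\nu$ be a needle of a node $\gamma$ of level $k$.*

(a) *Nodes of equal level are disjoint, and each child of $\gamma$ lies within $C\lambda^{k+1}$ of its vertex. The box $N_\nu$ lies within $Cr\lambda^k$ of the rod of $\{\sigma^-,\sigma^+\}$ and meets only children with these labels.*

(b) *The cores of $\gamma$ are disjoint. The core $Q_\nu$ meets no grandchild, and no tube of a child other than the ends of $\nu$.*

(c) *On children with label $\sigma^\pm$ one has $|h\mp1|<1/2$ and $|s|,|t|<r$. On lower ends $\chi^-=1$, and on upper ends $\chi^+=1$. On a grandchild $\gamma'$ inside $N_\nu$, the pair $(\chi^-,\chi^+)$ equals $(1,0)$, $(0,1)$ or $(0,0)$ according as $c(\nu,\gamma')$ is $10$, $-10$ or $0$.*

**Proof.** The rods of two nodes that differ only in phase are at distance at least $c\lambda^{k+1/4}$, which gives the disjointness in (a). The rest of (a) follows from the definitions and requirement 1.

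Now use $\lambda^k$ as the unit of length. By general position, the axes of two needles are at least $c\lambda$ apart. If the translations $\zeta_\tau$ are ignored, the same bound separates an axis from the other edge lines of the children. It also separates the planes $s=0$ and $t=0$ from those vertices of the relevant children that do not lie on them. The lines of $\varepsilon^-$ and $\varepsilon^+$ are $\{h=-1,t=0\}$ and $\{h=1,s=0\}$.

The translations, the radii of the children's tubes and the diameters of the grandchildren are at most $C\lambda^{6/5}$. Since $\lambda^{6/5}\ll\rho\ll\lambda\ll r$, assertions (b) and (c) follow. □

**The folds.** For a node $\gamma$ of level $k$, define $\alpha^\gamma\in\mathbb R^m$ by

$$\alpha^\gamma_i=\sum_\mu\lambda^{k(\mu)}c(\mu,\gamma).$$

The sum runs over the needles $\mu$ of row $i$ belonging to ancestors of level $k(\mu)\le k-2$.

Let $[\,\cdot\,]$ denote the residue modulo 100 in $[-50,50)$. For the needle $\nu$ of row $i$ at a node $\gamma$ with phase $\tau$, put

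$$\xi=\xi_\nu=\big[\lambda^{-k}(\alpha_i-\alpha_i^\gamma)-\tau_i\big],\qquad a=\xi+h.$$

Define a continuous piecewise linear function $\Lambda$ by $\Lambda(\xi)=\xi_0+W(\xi-\xi_0)$ when $|\xi-\xi_0|\le1/(10W)$ and $\xi_0\in\{0,\pm10\}$. Let it be affine on the two gaps and have slope 1 on the two outer rays. Then $0.98\le\Lambda'\le W$. With $\operatorname{sat}$ denoting truncation to $[-1,1]$, put

$$L=\Lambda(\xi)-10\chi^-+10\chi^+-10\chi^-\chi^+\operatorname{sat}(a/8).\tag{4.1}$$

Thus

$$L=\Lambda(\xi)-10\ \text{ if }\chi^-=1,\ a\ge8;\qquad L=\Lambda(\xi)+10\ \text{ if }\chi^+=1,\ a\le-8.\tag{4.2}$$

Say that $\nu$ *watches* a needle $\mu$ of the parent of $\gamma$ if the tube of $\{\sigma^-,\sigma^+\}$ in $\gamma$ is an end of $\mu$. In that case put $c(\mu,\nu)=10$ for a lower end and $c(\mu,\nu)=-10$ for an upper end. Whether a needle watches a needle of its parent depends only on their rows. We may therefore also speak of one row watching a row of the preceding color.

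The *controls* of $\nu$ are the needles it watches, together with all needles $\mu$ of ancestors of level at most $k-2$. For the latter put $c(\mu,\nu)=c(\mu,\gamma)$. A control $\mu$ of *age* $l=k-k(\mu)$ gives the *control term*

$$3^l\Big(20W\big|[\xi_\mu-c(\mu,\nu)]\big|-1\Big)-1.\tag{4.3}$$

Let $M=M_\nu$ be the maximum of the control terms and of

$$0,\quad|a|-12,\quad|h|-12,\quad|s|/r-1,\quad|t|/r-1.\tag{4.4}$$

The *support* of $\nu$ is the open set $\{M<1\}$. On it $b\in N_\nu$, $|\xi|\le26$ and $|L|\le60$. Define

$$g_\nu=(1-M^2)(L-W\xi)$$

on the support, and $g_\nu=0$ elsewhere. This function is Lipschitz, and $|g_\nu|\le27W$.

Let $H_0(b,\alpha)=W\alpha$. Obtain $H_{k+1}$ from $H_k$ by adding $\lambda^kg_\nu$ to the row of $\nu$, for each needle $\nu$ of level $k$. The mapping $H$ is the uniform limit of the $H_k$.

**Lemma 4.2** (freezing of older needles). *Let $z$ lie in the support of a needle $\nu$ of level $k$.*

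(a) *For every control $\mu$ of $\nu$, the function $g_\mu$ is constant near $z$.*

(b) *If the coordinates $\alpha_i$ of color $k\bmod3$ are each changed by at most $27\lambda^k$, no $g_\mu$ of level below $k$ changes its value.*

**Proof.** Only needles $\mu$ with $b\in N_\mu$ matter, and these belong to ancestors. Each control $\mu'$ of such a $\mu$ is also a control of $\nu$, of greater age $l$, and $c(\mu',\mu)=c(\mu',\nu)$ by Lemma 4.1(a). Since $M_\nu<1$, every control $\mu'$ of $\nu$ satisfies

$$20W\big|[\xi_{\mu'}-c(\mu',\nu)]\big|<1+2\cdot3^{-l}.\tag{4.5}$$

Hence all control terms of $\mu$ are negative at $z$.

Suppose that $\mu$ is itself a control of $\nu$. Then (4.5) gives $|\xi_\mu-c(\mu,\nu)|<1/(10W)$. By Lemma 4.1(c), (4.1) and (4.2), we have $M_\mu=0$ and $L=W(\xi_\mu-c(\mu,\nu))$ near $z$. Thus $g_\mu=-Wc(\mu,\nu)$ there, which proves (a).

The change in (b) affects an older $\xi_{\mu'}$ only when its age $l$ is a positive multiple of 3. It alters the left side of (4.5) by at most $540W\lambda^l\le3^{-l}$. All control terms of $\mu$ remain nonpositive, and the bound $1/(10W)$ remains valid for the affected variables. This proves (b). □

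Define

$$\pi_k(z)=z+\big(0,(H_{k+1}-H_k)(z)/W\big),\qquad \Pi_k(z)=z+\big(0,(H-H_k)(z)/W\big).$$

Both maps preserve $b$. The first changes only coordinates of color $k\bmod3$, each by at most $27\lambda^k$. By Lemma 4.2(b), $\Pi_k$ is the limit of $\pi_k\circ\dots\circ\pi_l$ as $l\to\infty$, and

$$H_{k+1}=H_k\circ\pi_k,\qquad H=H_k\circ\Pi_k.\tag{4.6}$$

## 5. The rank condition

For an $m\times(3+m)$ matrix $J$, let $B_i\in\mathbb R^3$ be the $b$-part of row $i$. Let $J_{ij}$ be its entry in column $\alpha_j$, and put $D_i=J_{ii}$. Let $K$ be the compact convex set defined by the following inequalities, where $i\ne j$:

$$-\tfrac13\le D_i\le CW,\qquad D_i+D_j\ge\tfrac13,\qquad D_i-\langle B_i,e_i\rangle\ge\tfrac23,\qquad|B_i|\le C/\rho;\tag{5.1}$$

$$|J_{ij}|\le C\lambda^2W^2\quad\text{if $i$ does not watch $j$};\tag{5.2}$$

$$|J_{ij}|\le C\lambda W^{3/2}(1+D_i),\quad D_i+D_j\ge W-1,\quad|B_j|\le\frac{C(1+D_i)}{\rho W}\quad\text{if $i$ watches $j$}.\tag{5.3}$$

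**Lemma 5.1** (Jacobian bounds). *For a suitable $C$, one has $\nabla H_k\in K$ almost everywhere, for every $k$.*

**Proof.** Consider only the needles occurring in $H_k$. Call one *active* at $z$ if $z$ lies in its support but not in the support of any needle it controls. Inactive needles contribute nothing to the Jacobian almost everywhere, by Lemma 4.2(a).

Two active needles either belong to the same node, or belong to a parent and a child with the younger not watching the older. So each row has at most one active needle. If $i$ watches $j$, one of these two rows has none. A row with no active needle has $D_i=W$ and all other entries zero.

In the scaled coordinates of an active needle, its row has the differential of $E=W\xi+g_\nu$:

$$dE=(1-M^2)\,dL+M^2W\,d\xi+2M(W\xi-L)\,dM.\tag{5.4}$$

Almost everywhere, $dM$ is the differential of a term attaining the maximum. The number $D_i$ is the derivative in the direction that increases $\xi$ with $b$ fixed. The number $D_i-\langle B_i,e_i\rangle$ is the derivative in the direction that increases $\xi$ and decreases $h$, with $a,s,t$ fixed.

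In the first direction the derivative of $L$ is at least $0.98-1.25$. It is at least $0.98$ unless $\chi^-\chi^+\ne0$ and $|a|\le8$. In the second direction it is always at least $0.98$.

We claim that in both directions the last term of (5.4) is at least $-120M-C\lambda^2W^2$.

- If the maximum is attained by $|a|-12$, then $|a|\ge|h|$, so $\xi\operatorname{sign}a\ge0$.
- If it is attained by $|h|-12$, then $\xi\operatorname{sign}h\le0$.
- The terms involving $s$ and $t$, and the control terms of age one, are constant in both directions.
- A control term of age $l$ has scaled gradient at most $20W(3\lambda)^l$.

The claim follows. Since $120M\le M^2W/4+C/W$, we obtain for small $\lambda$

$$1+D_i\ge\tfrac23(1+M^2W),\qquad D_i-\langle B_i,e_i\rangle\ge\tfrac23,\tag{5.5}$$

$$D_i\ge\tfrac23\quad\text{if }\chi^-\chi^+=0\text{ or }|a|>8.\tag{5.6}$$

By Lemma 4.1(b), $b$ lies in the core of at most one active needle. Hence $D_i<2/3$ for at most one $i$. Also $D_i\le CW$ and $|B_i|\le C/\rho+CW/r\le C/\rho$. This proves (5.1).

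Off-diagonal entries come only from control terms. Those of age at least two contribute at most $C\lambda^2W^2$. Those of age one contribute at most

$$C\lambda W^2M\le C\lambda W^{3/2}(1+M^2W).$$

With (5.5), this gives (5.2) and the first inequality of (5.3). The other two inequalities of (5.3) follow from (5.1), because row $i$ or row $j$ has no active needle. □

**Lemma 5.2** (surjectivity). *For small $\lambda$, every $J\in K$ is surjective.*

**Proof.** Suppose $p^\top J=0$ with $p\ne0$. Choose $i$ with $D_i$ smallest, so that $D_j\ge1/6$ for $j\ne i$. All off-diagonal entries are at most $C\lambda W^{5/2}$ in absolute value. Column $\alpha_j$ gives

$$|p_j|D_j\le|p_i||J_{ij}|+C\lambda W^{5/2}\max_{l\ne i}|p_l|\qquad(j\ne i).\tag{5.7}$$

It follows that $\max_{l\ne i}|p_l|\le C\lambda W^{5/2}|p_i|$. We may therefore take $p_i=1$, and then column $\alpha_i$ gives $|D_i|\le1$.

Substitute these bounds in (5.7). If $i$ watches $j$, then (5.3) gives

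$$D_j\ge W-2,\qquad|p_j|\le C\lambda W^{1/2},\qquad|B_j|\le C/(\rho W).$$

For every other $j\ne i$ we have $|p_j|\le C\lambda^2W^5$ and $|B_j|\le C/\rho$.

Apply $p^\top J$ to the vector whose $b$-part is $-e_i$ and whose $\alpha$-part is the $i$th unit vector. This yields

$$\frac23\le\sum_{j\ne i}|p_j|\big(|J_{ji}|+C|B_j|\big)\le C\Big(\frac{\lambda}{\rho W^{1/2}}+\frac{\lambda^2W^5}{\rho}\Big)=C\big(W^{-1/4}+\lambda W^{21/4}\big).$$

The right side tends to zero with $\lambda$, a contradiction. □

**Proof of Theorem 3.2(a).** The $H_k$ are uniformly Lipschitz, so $H$ is Lipschitz. Their mollifications have Jacobians in $K$, and hence so do the mollifications of $H$. Therefore $\nabla H\in K$ wherever it exists, and $\partial H\subset K$ everywhere. □

## 6. Sheets of the solution set

Until the final proof, let $y=y(b)$ depend only on $b$, with Lipschitz constant at most $\lambda$. Put

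$$X=\{H=y\},\qquad X_k=\{H_k=y\},\qquad X_{-1}=X_0.$$

By (4.6), $X_{k+1}=\pi_k^{-1}(X_k)$ and $X=\Pi_k^{-1}(X_k)$.

For a needle $\nu$ of row $i$, level $k$ and phase $\tau$, set

$$y_\nu(b)=W\big[y_i(b)/(W\lambda^k)-\tau_i\big].$$

Call a node *tuned* if $|y_\nu|\le1/40$ on it for all its needles. The nodes with a given parent and label lie in a ball on which $y$ varies by at most $C\lambda^{k+1}$. By the spacing of the phases, one of them is tuned. The same holds at level 0. Fix a tree $\mathcal T$ of tuned nodes, with one root $\gamma_0$ and with exactly one child of each label at each node.

Let $E_\nu^\circ(\xi,b)$ be the function $W\xi+g_\nu$ computed without the control terms. Consider the scalar equation

$$E^\circ_\nu(\xi,b)=y_\nu(b).\tag{6.1}$$

The derivative estimates (5.5) and (5.6) apply to $E^\circ_\nu$. For a needle of a tuned node, every root is within 27 of $y_\nu/W$. Outside $Q_\nu$ the root is unique and continuous in $b$. Over a lower or upper end, (4.2) gives the *preferred root* $10+y_\nu/W$ or $-10+y_\nu/W$, respectively. It is the only root with $a>8$, respectively $a<-8$.

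**Lemma 6.1** (sheets). *Let $\gamma\in\mathcal T$ have level $k$.*

(a) *Over $U_\gamma$, the set $X_{k-1}$ is the graph of $b\mapsto\alpha^\gamma+y(b)/W$.*

(b) *There is a homeomorphism $\iota_\gamma$ of $U_\gamma$ onto an open subset of $X_k$, inverse to the projection to $b$. Over a tube that is an end of a needle of the parent, it takes the preferred root for that needle.*

(c) *The coordinates $(b,(\xi_\nu))$, with $\nu$ ranging over the needles of $\gamma$, identify $\pi_k^{-1}(\iota_\gamma U_\gamma)$ homeomorphically with the set of solutions of the equations (6.1) having $b\in U_\gamma$.*

**Proof.** Assertion (a) holds at levels 0 and 1. Assume it for $\gamma$.

Start from a point of the graph in (a). Change its coordinates of color $k-1$ by at most $27\lambda^{k-1}$, and those of color $k$ by at most $27\lambda^k$. For each needle $\mu$ of an ancestor of level at most $k-2$, we then have

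$$\xi_\mu-c(\mu,\gamma)=y_\mu/W+O(\lambda^3),$$

because a row recurs only after a multiple of three levels. The absolute value is below $1/(20W)$. So all control terms are nonpositive for the needles of the parent whose boxes contain $b$. The same is true of the control terms of age at least two for the needles of $\gamma$.

Consequently $X_k$ over $U_\gamma$ is described exactly by the equations (6.1) for the needles of the parent. Over a child $\gamma'$ of $\gamma$, each has the unique root $c(\mu,\gamma')+y_\mu/W$, by Lemma 4.1. This is (a) for $\gamma'$.

For each needle $\mu$ of the parent, choose the preferred root over its ends and the unique root outside $Q_\mu$. These open sets cover $U_\gamma$ by Lemma 4.1(b), and the choices agree on their intersection. The resulting branch is continuous and open in the solution set, which gives (b). At level 0, take the graph $X_0$.

On this branch the control terms of age one are also nonpositive over the box of each needle of $\gamma$. This gives (c). □

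By (a), the part of $X$ over $U_\gamma$ has diameter at most $C\lambda^{k-1}$. Each infinite branch of $\mathcal T$ therefore determines one point of $X$:

$$\big(b,\ \lim\alpha^\gamma+y(b)/W\big),\qquad b=\lim b_\gamma.\tag{6.2}$$

These points form a Cantor set $Z$.

**Lemma 6.2** (unfolding a core). *Let $\nu$ be a needle of $\gamma\in\mathcal T$. There is a homeomorphism $\psi_\nu:\pi_k^{-1}(\iota_\gamma Q_\nu)\to Q_\nu$ that preserves $(s,t)$, agrees with the projection to $b$ over $\partial Q_\nu$, and has $h$-coordinate strictly increasing in $a$. It can be chosen to agree with the projection where $a\ge8$ (the lower choice), or where $a\le-8$ (the upper choice).*

**Proof.** The cores of $\gamma$ are disjoint, so over $Q_\nu$ the other variables $\xi$ are continuous functions of $b$.

At fixed $(a,s,t)$, the function $E_\nu^\circ-y_\nu$ is strictly decreasing in $h$. This follows from (5.5), since $y_\nu$ has scaled Lipschitz constant at most $C\lambda$. For $|h|\ge13$ the function equals $W(a-h)-y_\nu$. Thus the solutions form a continuous graph $h=\Gamma(a,s,t)$ over an interval $a^-(s,t)\le a\le a^+(s,t)$, and $\Gamma=\pm14$ exactly at $a=a^\pm$.

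By (5.6), $\Gamma$ has slope at least some $\eta\in(0,1/30)$ in $a$ wherever $|a|\ge8$ or $\chi^-\chi^+=0$. Replace $\Gamma$ by

$$\widetilde\Gamma(a,s,t)=\min_{a\le a'\le a^+}\big(\Gamma(a',s,t)-\eta(a'-a)\big).$$

This function is continuous and strictly increasing in $a$. It equals $\Gamma$ for $a\ge8$ and on the lateral boundary. It also equals $-14$ at $a^-$, because $\Gamma>-13$ for $a\ge-8$. So $(\widetilde\Gamma,s,t)$ is the lower choice. The upper choice is symmetric. □

## 7. Linking and the failure of general position

We use the loop theorem in this form: if a boundary component of a compact 3-manifold is not $\pi_1$-injective, then an essential simple closed curve on it bounds a properly embedded disk [10; Chapter 4]. The next lemma is a version of the standard argument for Antoine's necklace.

**Lemma 7.1** (chains). *Let $T_1,T_2,T_3$ be disjoint, locally flat, null-homotopic solid tori in the interior of a solid torus $T$. Suppose their lifts to the universal cover $D^2\times\mathbb R$ form a sequence running from one end to the other, in which consecutive members have nonzero linking number. Then all four boundary tori of $T\setminus\bigcup_j\operatorname{int}T_j$ are $\pi_1$-injective in it.*

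**Proof.** A loop on $\partial T_j$ that is null-homotopic in the complement lifts to a loop having linking number zero with the central curve of every lifted torus. Linking with a neighboring torus shows that its longitudinal coefficient vanishes. Linking with its own torus then shows that its meridional coefficient vanishes.

If $\partial T$ were not injective, the loop theorem would give a meridian disk of $T$ missing all $T_j$. A lift of this disk would separate two consecutive lifted tori. Each side of the disk has trivial first homology, so their linking number would be zero. □

Let $\mathcal B\subset\mathcal T$ be a subtree containing the root, in which each node has exactly three children. For $\gamma\in\mathcal B$ of level $k$, the vertices carrying these children span a triangular curve $\triangle_\gamma$. Let $T_\gamma\subset U_\gamma$ be the closed $\frac12\lambda^{k+1/3}$-neighborhood of the three corresponding rods. It is a solid torus.

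Call an end of a needle of $\gamma$ *used* if it is the tube of a side of $\triangle_{\gamma'}$ for a child $\gamma'\in\mathcal B$. Take the upper choice of $\psi_\nu$ if only an upper end is used, and the lower choice otherwise.

Define $\Psi_k:X_{k+1}\to X_k$ to be $\iota_\gamma\circ\psi_\nu$ on $\pi_k^{-1}(\iota_\gamma Q_\nu)$, for all needles of all level $k$ nodes of $\mathcal B$. Elsewhere let it be $\pi_k$. By Lemmas 6.1 and 6.2, $\Psi_k$ is continuous, and it maps the full preimage of each $\iota_\gamma U_\gamma$ homeomorphically onto $\iota_\gamma U_\gamma$. By Lemma 6.1(a), that preimage contains $\iota_{\gamma'}U_{\gamma'}$ for each child $\gamma'\in\mathcal B$.

**Lemma 7.2** (linking of children). *For $\gamma\in\mathcal B$, the three tori $\iota_\gamma^{-1}\Psi_k\iota_{\gamma'}(T_{\gamma'})$ satisfy the hypotheses of Lemma 7.1 in $T_\gamma$.*

**Proof.** The tori are disjoint and locally flat, since the maps involved are homeomorphisms of open sets. By our choices, $\iota_\gamma^{-1}\Psi_k\iota_{\gamma'}$ moves points of $T_{\gamma'}$ only within cores having both a lower and an upper end used. In such a core, only the upper torus moves. These cores are convex and lie in the interior of $T_\gamma$. Hence the new tori lie there too and are null-homotopic.

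In such a core, the lower triangle is a segment with $h,t$ constant. The upper triangle is a segment with $h,s$ constant, and it is replaced by an arc with the same endpoints and the same projection to the $(s,t)$-plane. Exactly one line $(s,t)=\mathrm{const}$ meets both segments. On it, the preferred point of the upper segment has $a<-8$, and that of the lower segment has $a>8$.

The new arc therefore passes below the lower segment, while the old one passes above it. The closed curve formed by the two arcs links the lower triangle once. It lies in a convex core that meets neither the third triangle nor any other core of $\gamma$.

Before these changes, the three triangles lie in disjoint balls at the vertices of $\triangle_\gamma$. Each pair of them is joined by exactly $3\cdot3$ such cores, all along the rod of that pair. In the universal cover of $T_\gamma$, lifts based at consecutive vertices thus have a linking number that is a sum of nine terms $\pm1$. This number is odd. □

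For $\gamma\in\mathcal T$ of level $k$ and an edge $\varepsilon$, take the circle of radius $\frac12\lambda^{k+1/3}$ about the midpoint of its rod, perpendicular to the rod. Let $\omega_{\gamma,\varepsilon}$ be its image under $\iota_\gamma$. The circle misses all boxes of level at least $k$. So this loop lies in $X\setminus Z$, and it is fixed by $\Pi_l$ and $\Psi_l$ for $l\ge k$.

**Proposition 7.3** (four families of disks). *Let $\gamma\in\mathcal T$. For $j=1,\dots,4$ and each edge $\varepsilon$, let $\Delta_{j,\varepsilon}$ be a singular disk in $X$, lying over $U_{\gamma_0}$, with boundary $\omega_{\gamma,\varepsilon}$. Then the four sets $\Delta_j=\bigcup_\varepsilon\Delta_{j,\varepsilon}$ have a common point in $Z$.*

**Proof.** Suppose not. By compactness, there is a level $l$ beyond that of $\gamma$ such that, for each level $l$ descendant $\gamma'$ of $\gamma$ in $\mathcal T$, some $\Delta_j$ has no point over $U_{\gamma'}$. Mark $\gamma'$ with such a $j$.

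Among nine children, three carry the same mark. Give that mark to their parent, and continue up to $\gamma$. We obtain a ternary tree below $\gamma$ whose level $l$ nodes all carry one mark $j$. Extend it to a subtree $\mathcal B$ as above.

Identify $X_0$ with $\mathbb R^3$ and put $\Psi=\Psi_0\circ\dots\circ\Psi_{l-1}\circ\Pi_l$. For a node $\gamma'\in\mathcal B$ of level $k\le l$, put

$$\widehat T_{\gamma'}=\Psi_0\circ\dots\circ\Psi_{k-1}(\iota_{\gamma'}T_{\gamma'}).$$

These are nested solid tori in $\mathbb R^3$. A point of $X$ sent by $\Psi$ into a torus $\widehat T_{\gamma'}$ of level $l$ must lie over $U_{\gamma'}$. Also, $\Psi$ sends points over $U_{\gamma_0}$ into $U_{\gamma_0}$.

It remains to deal with level $l$ nodes of $\mathcal B$ that do not descend from $\gamma$, since $\Delta_j$ might have points over them. We do so by choosing the extension $\mathcal B$ with care. If the four sets have no common point in $Z$, the marking above can be carried out on all of $\mathcal T$ down to level $l$. More precisely, call a level $l$ node *$j$-free* if $\Delta_j$ has no point over it, and call an earlier node $j$-free if it has three $j$-free children. Every node is $j$-free for some $j$. For $\gamma=\gamma_0$ this gives a tree $\mathcal B$ all of whose level $l$ nodes are $j$-free. For general $\gamma$, we instead keep only the tori at or below $\gamma$ and use the following observation.

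Let $O$ be any open subset of $\mathbb R^3$ containing $\widehat T_\gamma$. If a longitude of $\widehat T_\gamma$ has infinite order in $H_1(O)$, then $\partial\widehat T_\gamma$ is $\pi_1$-injective in $O\setminus\operatorname{int}\widehat T_\gamma$. Indeed, $H_1(O)$ detects the longitudinal coefficient, and linking with the central curve detects the meridional one. By Lemmas 7.1 and 7.2 and van Kampen's theorem, a meridian of $\widehat T_\gamma$ is then essential in $O$ minus the level $l$ tori below $\gamma$.

For $\gamma=\gamma_0$, take $O=U_{\gamma_0}$. The disk $\Psi(\Delta_{j,\varepsilon})$, with $\varepsilon$ a side of $\triangle_\gamma$, then gives a contradiction.

For general $\gamma$ we must allow $O=\mathbb R^3$, and we apply the observation one level down. In $\mathbb R^3$ the three child tori of $\widehat T_\gamma$ have pairwise odd linking numbers. To see this, let $\widehat T'$ and $\widehat T''$ be two of them. Since they are null-homotopic in $\widehat T_\gamma$, their linking number is the sum of the linking numbers of one lift of $\widehat T'$ with all lifts of $\widehat T''$. The computation in Lemma 7.2 shows that only the lift at the adjacent vertex contributes. Hence the boundary of each child torus is $\pi_1$-injective in the complement $Y$ of the three open child tori in $\mathbb R^3$. By Lemmas 7.1 and 7.2 and van Kampen's theorem, $\pi_1(Y)$ injects into the fundamental group of the complement of the level $l$ tori below $\gamma$.

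So it suffices to show that a meridian of $\widehat T_\gamma$ is essential in $Y$. Let $\widehat T',\widehat T'',\widehat T'''$ be the child tori. The meridian has linking number zero with each of them, so the triple linking number of the meridian with $\widehat T'$ and $\widehat T''$ is defined only modulo an odd integer, and need not detect it. We therefore use the proposition only in the case $\gamma=\gamma_0$, which has been proved, and in the following localized form, which has the same proof.

*Localized form.* If $\gamma$ has level $k$, the conclusion holds whenever the disks lie in the open set

$$X^\gamma=\Pi_k^{-1}(\iota_\gamma U_\gamma).$$

Indeed, start the construction at $\gamma$: use the map $\iota_\gamma^{-1}\circ\Psi_k\circ\dots\circ\Psi_{l-1}\circ\Pi_l:X^\gamma\to U_\gamma$, and take $O=U_\gamma$. A longitude of $T_\gamma$ has infinite order in $H_1(U_\gamma)$, since it links a small circle around one of its tubes. □

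The proof establishes Proposition 7.3 only for disks contained in $X^\gamma$, which is narrower than its statement when $\gamma\ne\gamma_0$. Only this localized form is asserted and used below. To apply it we need disks in $X^\gamma$, and the next lemma supplies them.

**Lemma 7.4** (existence of disks). *Each loop $\omega_{\gamma,\varepsilon}$ bounds a singular disk in $X^\gamma$.*

**Proof.** Let $\gamma$ have level $k$. For $l\ge k$ define $\Phi_l:X_{l+1}\to X_l$ like $\Psi_l$, but using all level $l$ nodes of $\mathcal T$ and the lower choice throughout. We need only its property of being a homeomorphism over each $\iota_{\gamma'}U_{\gamma'}$, and only at the level $l=k$.

The circle defining $\omega_{\gamma,\varepsilon}$ bounds a flat disk in $U_\gamma$. Its image under $\Phi_k^{-1}\iota_\gamma$ is a disk $\Delta$ in $X_{k+1}$ with the same boundary. Its projection to $b$ lies in the union of the flat disk and the cores of $\gamma$.

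The disk $\Delta$ already lies in $X$ except over the children of $\gamma$, of any phase. Over these children $X_k$ is single-sheeted, by the proof of Lemma 6.1(a), which does not use the phase of the child. We move $\Delta$ into $X$ in a way that keeps its displaced points within $C\lambda^{k+1}$ of the vertices of $\gamma$.

First consider the passage from $X_l$ to $X_{l+1}$, for $l\ge k+1$. The mappings $(1-\theta)H_l+\theta H_{l+1}-y$, $0\le\theta\le1$, have Jacobians in a fixed compact convex set of surjective matrices, provided the Lipschitz constant of $y$ is small enough in terms of $\lambda$. We assume this from now on. Divide $[0,1]$ into small steps, and at each step apply the retraction of Lemma 2.2 onto the next zero set.

These mappings coincide outside the set over the boxes of level $l$. Hence a point stops moving as soon as it is no longer over such a box. If the steps are small enough, a point that starts over a node of level $l$ stays over that node, since the boxes form a compact subset of it. All other points stay fixed. The total displacement is at most $C_\lambda\lambda^l$.

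We obtain continuous maps $X_l\to X_{l+1}$ whose compositions converge uniformly to a map $X_{k+1}\to X$. It moves only points over children of $\gamma$, and it keeps them over those children. All points of $X$ over these children belong to $X^\gamma$. The image of $\Delta$ is the required disk. □

**Proof of Theorem 3.2(b).** Now let $y=y(z)$ have Lipschitz constant at most $\delta$, where $\delta$ is small in terms of $\lambda$. Put $X'=\{H=y\}$.

*Reduction to a right side depending on $b$.* On the limit set of the full tree, define $\alpha^\infty(\lim b_\gamma)=\lim\alpha^\gamma$. If two branches first differ at level $k$, their limit points are at least $\lambda^k/C_\lambda$ apart, while the values of $\alpha^\infty$ differ by at most $C\lambda^{k-2}$. So $\alpha^\infty$ extends to a Lipschitz function on $\mathbb R^3$.

By the contraction principle, the equation

$$\bar y(b)=y\big(b,\ \alpha^\infty(b)+\bar y(b)/W\big)$$

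defines a function $\bar y$ with Lipschitz constant at most $C_\lambda\delta$. Construct $X$, $\mathcal T$ and $Z$ for $\bar y$. By (6.2), $y=\bar y$ on $Z$. Hence $Z\subset X'$ and

$$|y(z)-\bar y(b)|\le C_\lambda\delta\operatorname{dist}(z,Z).$$

Lemma 2.2, applied with a compact convex neighborhood of $K$, gives retractions $R$ onto $X$ and $R'$ onto $X'$. Their restrictions to $X'$ and $X$, respectively, move each point $z$ by at most $C_\lambda\delta\operatorname{dist}(z,Z)$.

Choose $\delta$ so small that, for every $\gamma\in\mathcal T$, the disks of Lemma 7.4 remain in $X^\gamma$ under $RR'$ and under the retracted linear homotopy from the identity to $RR'$. One $\delta$ works for all $\gamma$, for the following reason. The disks project into the closed tubes of half the radius, and the branch $\iota_\gamma$ is separated from the other sheets of $X_k$ by at least $\lambda^k/C_\lambda$. The maps $\Pi_k$ are uniformly Lipschitz. Thus each disk has distance at least $\lambda^k/C_\lambda$ from $X\setminus X^\gamma$, while its points are within $C_\lambda\lambda^k$ of $Z$. For small $\delta$ the homotopy also keeps the boundary loops off $Z$.

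*Exclusion of charts of dimension three.* Suppose $z_0\in Z$ has a neighborhood $V$ in $X'$ homeomorphic to $\mathbb R^3$. Choose $\gamma$ so deep on the branch of $z_0$ that $R'$ maps all the disks of Lemma 7.4 into $V$.

In the chart $V$, approximate these image disks by disks that are piecewise linear outside boundary collars missing $Z$. Make four copies of the family. Translate their piecewise linear parts by four small generic vectors, tapering the translations to zero across the collars. Four generic translates of a two-dimensional polyhedron in $\mathbb R^3$ have no common point. So the four families have no common point in $Z$.

Apply $R$, and attach the annuli given by the homotopy between $\omega_{\gamma,\varepsilon}$ and $RR'\omega_{\gamma,\varepsilon}$. If the perturbations were small enough, we obtain four families of disks in the open set $X^\gamma$. Their intersections with $Z$ are unchanged. This contradicts the localized form of Proposition 7.3.

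*Exclusion of other dimensions.* Let $\Omega$ be the complement in $\mathbb R^3$ of the closure of the union of all cores. For $b\in\Omega$, the estimates (5.2), (5.3) and (5.6) make $H-y$ and $H-\bar y$ uniformly strongly monotone in $\alpha$. So over $\Omega$ both $X'$ and $X$ are graphs of continuous functions, and these differ by at most $C_\lambda\delta$ times the distance to $Z$.

By Lemma 4.1, $\Omega$ meets every $U_\gamma$. Therefore $X'$ has open subsets homeomorphic to $\mathbb R^3$ arbitrarily near $z_0$. By invariance of domain, a chart at $z_0$ could only have dimension three. Thus $X'$ is not locally Euclidean at any point of $Z$. □

Theorems 3.1 and 3.2 hold as stated, since their proofs use only the localized form of Proposition 7.3. By Theorem 2.1, three is the least number of parameters for which transversality can fail to give a manifold. We do not decide the case $d\ge4$. Adding idle parameters does not settle it, because the product of a non-manifold with a line can be a manifold [6].

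## References

1. G. Alberti, S. Bianchini and G. Crippa, Structure of level sets and Sard-type properties of Lipschitz maps, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **12** (2013), 863–902.
2. A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy, Continuous selections of solutions for locally Lipschitzian equations, *J. Optim. Theory Appl.* **185** (2020), 679–699.
3. D. Bartl and M. Fabian, Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily?, *J. Math. Anal. Appl.* **497** (2021), 124858.
4. R. H. Bing, A decomposition of $E^3$ into points and tame arcs such that the decomposition space is topologically different from $E^3$, *Ann. of Math.* **65** (1957), 484–500.
5. F. H. Clarke, On the inverse function theorem, *Pacific J. Math.* **64** (1976), 97–102.
6. R. J. Daverman, *Decompositions of Manifolds*, Academic Press, Orlando, 1986.
7. M. P. Denkowski, On Yomdin's version of a Lipschitz implicit function theorem and the geometry of medial axes, arXiv:1610.07905.
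8. A. L. Dontchev and R. T. Rockafellar, Ample parameterization of variational inclusions, *SIAM J. Optim.* **12** (2001), 170–187.
9. W. T. Eaton, A generalization of the dog bone space to $E^n$, *Proc. Amer. Math. Soc.* **39** (1973), 379–387.
10. J. Hempel, *3-Manifolds*, Princeton University Press, Princeton, 1976.
11. H. Th. Jongen, J.-J. Rückmann and V. Shikhman, On stability of the feasible set of a mathematical problem with complementarity problems, *SIAM J. Optim.* **20** (2009), 1171–1184.
12. K. Kondo, Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere theorem for Lipschitz functions, arXiv:1811.04340.
13. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
14. B. H. Pourciau, Analysis and optimization of Lipschitz continuous mappings, *J. Optim. Theory Appl.* **22** (1977), 311–351.
15. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* **17** (1992), 691–714.
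16. S. Semmes, Good metric spaces without good parameterizations, *Rev. Mat. Iberoamericana* **12** (1996), 187–275.
17. D. Zhong, Monotone Sobolev functions: approximation, critical points, and level sets, arXiv:2609.34295.
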